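# A ONE-IDENTITY PROOF OF GLOBAL CONVERGENCE FOR A NONFEASIBLE RECURRENT NEURAL NETWORK FOR STRONGLY CONVEX PROBLEMS WITH LINEAR EQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barbarosou and Maratos introduced a recurrent neural network that minimizes a strongly convex, twice continuously differentiable function $f$ subject to linear equality constraints of full rank. They proved that, from any initial point, its trajectory is bounded, exists for all positive time and tends to the minimizer $x^*$. This paper gives a shorter proof under the same assumptions. Expanding the inner product of two orthogonal vectors shows that $(x-x^*)^T(\nabla f(x)-\nabla f(x^*))$ decays exponentially, whether or not the trajectory is feasible. This quantity dominates a multiple of $\|x-x^*\|^2$, so the three assertions follow together, with an explicit error bound. Two examples, worked by hand, illustrate the argument.

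## 1. INTRODUCTION

Convex programs with linear constraints arise throughout signal processing and communications. A recurrent neural network solves such a program by following a differential equation, and the basic question is whether it reaches the optimum from every initial state.

The problem treated here is

$$\min\{f(x):\ A^Tx=b\},\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$, $A\in\mathbb R^{n\times m}$, $m<n$ and $b\in\mathbb R^m$. The hypotheses are those of [1].

**Assumption:** (a) $f$ is of class $C^2$ and strongly convex on $\mathbb R^n$, with modulus $\mu>0$. (b) $A$ has rank $m$.

Optimization networks go back to Tank and Hopfield [2]. Barbarosou and Maratos designed networks whose trajectories need satisfy the constraints only in the limit, first by gradient projection [3] and then by quadratic approximation [1]. The second network is the primal part of the continuous Newton method for the optimality conditions of (1). The residual of these conditions therefore decays exponentially by construction, and the difficulty is to pass from the residual to the state.

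Three ways of doing this are available. In [1] the state is split into two orthogonal components, which are bounded in turn, the second by a compactness argument. The multipliers are bounded next, and LaSalle's theorem is applied to the squared residual. Fazlyab, Paternain, Preciado and Ribeiro [4, Proposition 2] estimate the error directly by the residual, but they add the hypothesis that the inverse Hessian of the Lagrangian is uniformly bounded. Finally, one may prove that the residual map is a global diffeomorphism and obtain the trajectory as the inverse image of a segment, as in the general theory described in [5, Section 2].

The proof below avoids the passage from residual to state. It uses a Lyapunov function that controls the distance to $x^*$ directly through the strong convexity inequality. It needs no separate boundedness argument, multipliers, invariance principle, inversion theorem or upper bound on the Hessian.

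The ingredients have precedents. The Lyapunov function is the symmetrized Bregman divergence of $f$. The closest calculation known to us is due to Permenter [6, Lemma 3.6], who derives from orthogonality an identity of the same form as (6) below, for a divergence along the Newton direction of an interior-point method on symmetric cones. Orthogonality of primal and dual differences is also a standard device for infeasible interior-point methods [7, Chapter 6]. Attouch and Svaiter [8] use monotonicity of both the variables and their velocities in the Lyapunov analysis of regularized Newton flows. Our contribution is to show that one identity of this kind gives the whole theorem of [1].

Section 2 recalls the network and derives the identity. Section 3 deduces global convergence. Section 4 contains the examples and Section 5 the conclusions.

## 2. DERIVATION OF THE LYAPUNOV FUNCTION

Write $H=H(x)$ for the Hessian of $f$ and $\|\cdot\|$ for the Euclidean norm. Strong convexity means that $H\succeq\mu I_n$ everywhere or, equivalently,

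$$(y-z)^T(\nabla f(y)-\nabla f(z))\ge\mu\|y-z\|^2\qquad\text{for all }y,z\in\mathbb R^n.\tag{2}$$

Let $A=Q_1R$ be a QR decomposition, with $[Q_1\ Q_2]$ orthogonal and $R$ an invertible $m\times m$ matrix. The columns of $Q_2$ span $\ker A^T$, so the unique minimizer $x^*$ of (1) satisfies

$$A^Tx^*=b,\qquad Q_2^T\nabla f(x^*)=0.\tag{3}$$

For a constant $\rho>0$, the network [1, (5.1)] is

$$\dot x=-\rho\left[M(x)\nabla f(x)+N(x)(A^Tx-b)\right],\tag{4}$$

where

$$M=Q_2(Q_2^THQ_2)^{-1}Q_2^T,\qquad N=(I_n-MH)\,Q_1(R^T)^{-1}.$$

These formulas give $A^TM=0$ and $Q_2^THM=Q_2^T$, and hence $A^TN=I_m$ and $Q_2^THN=0$. Every solution of (4) thus satisfies

$$A^T\dot x=-\rho(A^Tx-b),\qquad Q_2^TH\dot x=-\rho\,Q_2^T\nabla f(x).\tag{5}$$

(The factor $Q_1$ in $N$ is misprinted as $Q_2$ in [1]. Equations (5) are exactly the Newton system [1, (4)] that defines the network, with the multiplier eliminated.)

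**Proposition:** Under the Assumption, the function

$$W(x)=(x-x^*)^T(\nabla f(x)-\nabla f(x^*))$$

satisfies, along every solution of (4),

$$\dot W+\rho W=-\rho^{-1}\,\dot x^TH\dot x\le0.\tag{6}$$

**Proof:** Put $u=x-x^*$ and $p=\nabla f(x)-\nabla f(x^*)$, so that $W=u^Tp$, $\dot u=\dot x$ and $\dot p=H\dot x$. By (3), equations (5) say that $\dot u+\rho u$ lies in $\ker A^T$ and that $\dot p+\rho p$ is orthogonal to $\ker A^T$. Therefore

$$0=(\dot u+\rho u)^T(\dot p+\rho p)=\dot x^TH\dot x+\rho\dot W+\rho^2W.\qquad\blacksquare$$

## 3. GLOBAL CONVERGENCE

We use the basic existence theorem for a continuous vector field on $\mathbb R^n$ [9, Chapter II, Theorems 2.1 and 3.1]. It states that a solution starts from each initial point, that every solution extends to a maximal interval $[0,T)$, and that $T=\infty$ if the solution is bounded on that interval. The theorem applies to (4) because $H$ is continuous and positive definite.

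**Theorem:** Under the Assumption, for every $x_0\in\mathbb R^n$, every maximal solution of (4) with $x(0)=x_0$ is bounded, is defined for all $t\ge0$ and converges to $x^*$. More precisely,

$$\mu\|x(t)-x^*\|^2\le W(x(t))\le e^{-\rho t}\,W(x_0).\tag{7}$$

**Proof:** The first inequality is (2). The second holds on $[0,T)$ because $e^{\rho t}W(x(t))$ is nonincreasing, by (6). The solution is therefore bounded, so $T=\infty$, and (7) gives $x(t)\to x^*$. $\blacksquare$

This completes the proof of the theorem of [1]. The following remarks are supplements to it.

**Remark 1 (uniqueness).** The right-hand side of (4) need not be locally Lipschitz, but the solution is nevertheless unique. With $g=Q_2^T\nabla f$, integration of (5) gives

$$A^Tx(t)-b=e^{-\rho t}(A^Tx_0-b),\qquad g(x(t))=e^{-\rho t}g(x_0).\tag{8}$$

If $A^Ty=A^Tz$, then $y-z=Q_2Q_2^T(y-z)$, so (2) and the Cauchy–Schwarz inequality yield

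$$\mu\|y-z\|\le\|g(y)-g(z)\|.\tag{9}$$

By (8), two solutions starting at $x_0$ have the same values of $A^Tx$ and $g(x)$ at each time. By (9), they coincide.

**Remark 2 (rate).** The exponent given by (7) can be doubled, with a different constant. Let $\Lambda$ be the largest operator norm of $H$ on the segment from $x^*$ to $x_0$, and put $z=x^*+e^{-\rho t}(x_0-x^*)$. By (8), $A^Tx(t)=A^Tz$. Since $g(x^*)=0$, both $\|g(z)\|$ and $\|g(x(t))\|=e^{-\rho t}\|g(x_0)\|$ are at most $\Lambda e^{-\rho t}\|x_0-x^*\|$. Applying (9) with $y=x(t)$ gives

$$\|x(t)-x^*\|\le(1+2\Lambda/\mu)\,e^{-\rho t}\|x_0-x^*\|.$$

## 4. ILLUSTRATIVE EXAMPLES

The first example evaluates the identity for a quadratic cost. The second shows why the squared residual cannot take the place of $W$ in (7). Both satisfy the Assumption.

**Example 1:** Let $f(x)=\frac12x^THx+c^Tx$, with $H$ constant, symmetric and positive definite. Here $p=Hu$, so the orthogonality relation in the Proposition reads

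$$(\dot u+\rho u)^TH(\dot u+\rho u)=0.$$

Thus $\dot u=-\rho u$ and $x(t)=x^*+e^{-\rho t}(x_0-x^*)$. Identity (6) becomes $\dot W=-2\rho W$, and the exponent in Remark 2 is attained.

**Example 2:** Let $n=2$ and $m=1$, and consider

$$\min\left\{\tfrac12(x_1^2+x_2^2)+e^{x_1^2-x_2}:\ x_1=0\right\}.$$

The exponential of a convex function is convex, so we may take $\mu=1$. The minimizer is $(0,\omega)$, where $\omega=e^{-\omega}\in(0,1)$. The Lyapunov function of [1] is

$$V(x,\lambda)=\tfrac12\left(\|\nabla f(x)+A\lambda\|^2+\|A^Tx-b\|^2\right).$$

For $r\ge1$ take $x=(\sqrt{r+\ln r},\,r)$ and $\lambda=-\partial_1f(x)$. Then $\partial_2f(x)=0$, so $V=\frac12(r+\ln r)$, whereas $\|x-x^*\|^2\ge(r-1)^2$. Hence there is no constant $C$ for which $\|x-x^*\|^2\le CV$ holds everywhere.

Moreover, at the point $(0,x_2)$ the last diagonal entry of

$$\begin{bmatrix}H&A\\A^T&0\end{bmatrix}^{-1}$$

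is $-(1+2e^{-x_2})$, which is unbounded. A global bound of the kind assumed in [4] is therefore not a consequence of the Assumption. Estimate (7) still applies, from every initial point.

## 5. CONCLUSIONS

For a strongly convex $C^2$ cost and linear equality constraints of full rank, the equations of the Barbarosou–Maratos network place one vector in $\ker A^T$ and another in its orthogonal complement. The vanishing of their inner product gives a differential inequality for the symmetrized Bregman divergence to the minimizer. Boundedness, existence for all positive time and global convergence then follow from the single estimate (7), for feasible and nonfeasible initial points alike.

## REFERENCES

[1] M. P. Barbarosou and N. G. Maratos, "A nonfeasible quadratic approximation recurrent neural network for equality constrained optimization problems," selected paper from the CEMA'11 Conference.

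[2] D. W. Tank and J. J. Hopfield, "Simple 'neural' optimization networks: an A/D converter, signal decision circuit, and a linear programming circuit," *IEEE Trans. Circuits Syst.*, vol. 33, pp. 533–541, 1986.

[3] M. P. Barbarosou and N. G. Maratos, "A nonfeasible gradient projection recurrent neural network for equality-constrained optimization problems," *IEEE Trans. Neural Netw.*, vol. 19, pp. 1665–1677, 2008.

[4] M. Fazlyab, S. Paternain, V. M. Preciado and A. Ribeiro, "Prediction-correction interior-point method for time-varying convex optimization," arXiv:1608.07544.

[5] G. De Marco, G. Gorni and G. Zampieri, "Global inversion of functions: an introduction," *NoDEA*, vol. 1, pp. 229–248, 1994; arXiv:1410.7902.

[6] F. Permenter, "A geodesic interior-point method for linear optimization over symmetric cones," arXiv:2008.08047.

[7] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, 1997.

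[8] H. Attouch and B. F. Svaiter, "A continuous dynamical Newton-like approach to solving monotone inclusions," *SIAM J. Control Optim.*, vol. 49, pp. 574–598, 2011.

[9] P. Hartman, *Ordinary Differential Equations*, 2nd ed., SIAM, 2002.
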